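# Equal-Flows Remain NP-Hard under Almost Linear Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an equal-flow, every vertex other than the source and the sink divides its inflow into equal integral parts among its outgoing arcs. Maximizing such a flow is known to be NP-hard. We show that the hardness survives an almost linear violation of the capacities. For every fixed $\varepsilon>0$, it is NP-hard to distinguish networks with $m$ arcs that admit a nonzero equal-flow from networks that admit none even after every capacity is multiplied by $m^{1-\varepsilon}$. This holds for acyclic unit-capacity networks whose inner vertices have in-degree and out-degree at most two. Unless NP has deterministic subexponential-time algorithms, no polynomial-time algorithm exists even for the factor $m/2^{(\log\log m)^{2+\varepsilon}}$. The exponent one is optimal unless NP = coNP: for a factor $O(k\log^3(2k))$, where $k\le m$ is the degree of the source, the problem lies in coNP.

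## 1 Introduction

Consider a producer whose supply network obliges each intermediate stage to divide its orders evenly, and in whole units, among its suppliers. Srinathan, Goundan, Ashwin Kumar, Nandakumar and Pandu Rangan [13] modelled such planning questions as the MAXIMUM-EQUAL-FLOW problem and proved it NP-hard. A producer who cannot compute a best plan may respond by buying extra capacity. How much extra capacity is needed before one can efficiently match the best plan for the original network, or produce anything at all?

We call the factor by which the capacities are exceeded the *congestion*. For networks with $m$ arcs and source degree $k$, we prove the following for every fixed $\varepsilon>0$.

1. Suppose that a nonzero equal-flow exists within the capacities. Unless P = NP, no polynomial-time algorithm can always find a nonzero equal-flow of congestion at most $m^{1-\varepsilon}$. This is so even for acyclic unit-capacity networks whose inner vertices have in-degree and out-degree at most two (Corollary 1(a)).
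2. The same holds for congestion $m/2^{(\log\log m)^{2+\varepsilon}}$, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$ (Corollary 1(b)).
3. For congestion $O(k\log^3(2k))$, the corresponding gap problem is in coNP, for arbitrary capacities and any target value (Theorem 4). With a recent preprint of Wang and Xue [15], the bound becomes $2k+1$.

The closest earlier work is that of Meyers and Schulz [10]. For integer flows in which prescribed sets of arcs must carry equal amounts, they showed that the optimum value is effectively inapproximable. We therefore regard inapproximability of the value under exact capacities as essentially known. Our contribution is the congestion, for which we know of no earlier nontrivial lower bound. The approximation guarantee in [13] does not conflict with these results: it rests on the hypothesis, in Theorem 15 there, that some variable stays positive after rounding down.

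Polynomial gaps have recently been obtained for codes and lattices. Following work of OpenAI, Song proved hardness of the nearest codeword problem within $n^{1-\varepsilon}$ (see [5]). Hair and Sahai [7] proved the same factor for minimum distance, and $n^{1/2-\varepsilon}$ for the shortest vector problem in the maximum norm, where the exponent $1/2$ is optimal unless NP = coNP. Congestion is also a maximum norm, but flows are nonnegative, and the threshold exponent turns out to be $1$. Those theorems measure the gap against the dimension, whereas the number of arcs also depends on the number of nonzero coefficients in the constraints. We have not determined whether their constructions could be combined with Section 3 to give another proof of item 1. Our reduction uses neither these results nor the PCP theorem.

Several ingredients come from elsewhere. Tables of local assignments linked by marginal equations are in the style of Sherali and Adams [12] and of the lattice reductions [1, 4, 7]. Decoding a satisfying assignment from small consistent lists is the theme of Barto and Kozik [3], who treat lists of constant size. Dispersers were used to reach near-optimal hardness exponents by Umans [14] and Zuckerman [16]. Polynomial fingerprints are standard, balancers come from counting networks [2], and Section 5 follows Lenstra's method [9].

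## 2 The GAP-EQ-FLOW Problem

A network $N=(V,A,s,t,c)$ is a digraph with a source $s$ that no arc enters, a sink $t$ that no arc leaves, and positive integer capacities $c$ written in binary. The remaining vertices are *inner*. We write $m=|A|$ and let $k$ be the out-degree of $s$. Logarithms are to base two.

It is convenient to keep the capacities out of the definition of a flow. An *equal-flow* is a map $f:A\to\mathbb Z_{\ge0}$ that is conserved at every inner vertex and is constant on the arcs leaving each inner vertex. Its *value* is the total flow on the arcs leaving $s$, and its *congestion* is $\max_a f(a)/c(a)$. It is *feasible* if its congestion is at most $1$.

**Definition 1 (GAP-EQ-FLOW[$\gamma$]).** Let $\gamma\ge1$ be a function of the network.

*Instance:* A network $N$ and a positive integer $K$.

*Question:* Which of the following holds, given that one of them does?

- *Yes:* some feasible equal-flow has value at least $K$.
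- *No:* no equal-flow of congestion at most $\gamma$ has value at least $K$.

The problem shown NP-hard in [13] is the case $\gamma=1$.

**Definition 2.** A network is *elementary* if it is acyclic, has no parallel arcs, has all capacities equal to $1$, and each inner vertex has in-degree and out-degree at most two.

In an acyclic network every nonzero equal-flow has value at least $1$. So for $K=1$ the question concerns only the existence of a nonzero equal-flow.

The reduction of [13] from EXACT COVER BY 3-SETS does not by itself withstand congestion. If every element lies in exactly three triples, choosing all the triples exceeds the target value with congestion $3$, whether or not an exact cover exists. We need instances in which every such multiple covering has multiplicity almost as large as the whole network.

## 3 Equal-Flows and Sum Systems

In this section we show that elementary networks can enforce linear equations under large congestion, at only a logarithmic cost in size. We build networks from the source forwards. A *wire* is an arc whose head has not yet been chosen.

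### 3.1 Levelling Three Wires

A *merger* is a vertex with two incoming arcs and one outgoing arc. A *balancer* has two incoming and two outgoing arcs, so each of its outputs carries the average of its inputs.

**Definition 3 (Leveller).** A *leveller of order $h$* has three input wires and balancers $B_0,\dots,B_h$. The first two inputs enter $B_0$, and the third is declared *spare*. For $j=1,\dots,h$, the balancer $B_j$ receives the spare wire and one output of $B_{j-1}$; the other output of $B_{j-1}$ becomes the new spare wire. The outputs of the leveller are the two outputs of $B_h$ and the last spare wire.

**Lemma 1.** *Let the inputs of a leveller of order $h$ carry $f_1,f_2,f_3$ in an equal-flow whose entries are all less than $2^h$. Then $f_1+f_2=2f_3$, and all three outputs carry $f_3$. Conversely, giving every arc of a leveller the same flow satisfies the constraints at its vertices.*

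*Proof.* Let $\mu_j$ be the flow on each output of $B_j$, and let $\nu_j$ be the flow on the spare wire after step $j$. Then $\mu_0=(f_1+f_2)/2$ and $\nu_0=f_3$, while
$$\mu_j=\frac{\mu_{j-1}+\nu_{j-1}}2,\qquad \nu_j=\mu_{j-1}.$$
Hence $\mu_0-\nu_0=(-2)^h(\mu_h-\nu_h)$, which is a multiple of $2^h$. Both $\mu_0$ and $\nu_0$ lie in $[0,2^h)$, so they are equal. All later $\mu_j$ and $\nu_j$ then equal $f_3$. The converse is immediate. □

A *copier* is a leveller whose first two inputs are new arcs from the source. Under the hypothesis of Lemma 1, it turns its third input into three wires with the same flow. If that flow is zero, its two source arcs also carry zero.

### 3.2 Realizing a System of Equations

**Definition 4 (Sum system).** A *sum system* is a finite set of variables together with equations of the form
$$x=y_1+\dots+y_q\qquad(q\ge1),$$
where the variables in an equation need not be distinct. An equation $x=0$ is written $x=x+x$. A *solution* is a solution in nonnegative integers. The *size* is the number of variables plus the number of their occurrences in equations. The system is *rooted* at a variable $x_*$ if, in every solution, every variable is at most $x_*$.

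**Theorem 1.** *Given a sum system of size $S$ and an integer $h\ge1$, one can construct, in time polynomial in $Sh$, an elementary network with $O(Sh)$ arcs and an arc $a_x$ for each variable $x$, such that:*

*(i) if the system has a nonzero $\{0,1\}$-solution, the network has a nonzero feasible equal-flow;*

*(ii) if $f$ is a nonzero equal-flow with all entries less than $2^h$, then $x=f(a_x)$ is a nonzero solution.*

*Proof.* All levellers have order $h$. For each variable $x$, take a new source arc $a_x$. Pass it through a chain of copiers to obtain two copies for each occurrence of $x$ on a left side, and one copy for each occurrence on a right side.

For each equation $x=y_1+\dots+y_q$, combine copies of $y_1,\dots,y_q$ into one wire using $q-1$ mergers. Make this wire the third input of a new leveller whose first two inputs are copies of $x$.

Finally, send all unused wires to $t$, subdivide every arc once to remove parallel arcs, and set all capacities to $1$. The network is elementary and has $O(Sh)$ arcs.

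For (i), put flow $x$ on $a_x$ and on all arcs of the copiers of $x$. For an equation with left side $x$, put the partial sums on the merger outputs and put $x$ on all arcs of the leveller. Each partial sum is at most $x\le1$, so this equal-flow is feasible. It is nonzero because the solution is.

For (ii), Lemma 1 shows that each copy of $x$ carries $f(a_x)$. Applied to the leveller of an equation, it shows that the equation holds. If all $f(a_x)$ were zero, the source arcs of all copiers would carry zero too. Then no flow would leave $s$, and acyclicity would give $f=0$. □

## 4 GAP-EQ-FLOW is NP-Hard

We reduce from circuit satisfiability. A Boolean circuit has *size at most $n$* if it has at most $n$ inputs and at most $n$ gates, each of fan-in at most two. We add dummy inputs so that there are exactly $n$.

**Theorem 2 (Main Theorem).** *There is an absolute constant $C$ with the following property. Given a circuit $\Phi$ of size at most $n$ and an integer $r$ with $2\le r\le n$, one can construct deterministically, in time $n^{O(r)}$, an elementary network with at most $n^{\,r+C\log r}$ arcs such that:*

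*(i) if $\Phi$ is satisfiable, the network has a nonzero feasible equal-flow;*

*(ii) if $\Phi$ is unsatisfiable, every nonzero equal-flow has congestion at least $n^r$.*

The proof has two parts. We first build a sum system that, for unsatisfiable $\Phi$, forces the value of its root to split into many positive pieces. This system is large, but only a few of its variables can hold those pieces. We then attach smaller systems to those variables alone. Throughout the section $n\ge2$.

### 4.1 A Small Family of Hash Functions

We use the extractors of Guruswami, Umans and Vadhan [6, Theorem 1.5]. For all $n\ge\kappa\ge1$ they give a map $\{0,1\}^n\times\{0,1\}^{d}\to\{0,1\}^{\ell'}$, computable uniformly in polynomial time, with $d=O(\log n)$ and $\ell'\ge\kappa/2$. If the first argument has min-entropy at least $\kappa$ and the second is independent and uniform, the output is within statistical distance $1/4$ of uniform.

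**Lemma 2.** *There is an absolute integer constant $\beta\ge1$ such that, given $n$ and $\ell\ge1$, one can construct in time polynomial in $n+\ell$ circuits $E_1,\dots,E_D:\{0,1\}^n\to\{0,1\}^\ell$, with $D\le n^\beta$, satisfying*
$$|X|\ge 2^{2\ell}\ \Longrightarrow\ \Big|\bigcup_{\sigma=1}^D E_\sigma(X)\Big|\ge 2^{\ell-1}\qquad\text{for all }X\subseteq\{0,1\}^n .$$

*Proof.* If $2\ell>n$, the condition is vacuous and one constant function suffices. Otherwise take $\kappa=2\ell$, keep the first $\ell$ output bits of the extractor, and let $E_\sigma$ be its restriction to the seed $\sigma$. Apply it to the uniform distribution on $X$. A distribution within distance $1/4$ of uniform is supported on at least half of the strings. □

### 4.2 Splitting the Root

**Lemma 3.** *There is an absolute integer constant $b\ge2$ with the following property. Given a circuit $\Phi$ of size at most $n$ and an integer $1\le g\le n$, one can construct in time $n^{O(g)}$ a rooted sum system $G_g$ of size at most $n^{bg}$, with at most $n^{g+b}$ distinguished variables called* ports, *such that:*

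*(i) if $\Phi$ is satisfiable, $G_g$ has a $\{0,1\}$-solution with $x_*=1$;*

*(ii) if $\Phi$ is unsatisfiable, every solution with $x_*>0$ has a port $y$ with $0<y\le x_*/n^g$.*

*Proof.* Let $M=2^\ell$ be the least power of two with $M\ge2n^{g+\beta}$, so that $M<4n^{g+\beta}$. Take $E_1,\dots,E_D$ from Lemma 2. By Bertrand's postulate, choose a prime $P$ with $2nM^4<P\le4nM^4$.

**The registers.** We write a straight-line program on an input $\alpha\in\{0,1\}^n$. Each of its *registers* has a finite range. The input register $I_i$ holds $\alpha_i$ and has *level* $i$. Every other register is defined by a *rule* that expresses it as a function of at most two earlier registers. Its level is the largest level of its arguments, or $0$ if it has none. A register $u$ of level at most $i$ thus has a well-defined value $u(\alpha)$ for every $\alpha\in\{0,1\}^i$.

Besides the inputs, the program has three groups of registers.

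- The gates of $\Phi$. We denote the output register by $o$.
- For each $\theta\in\mathbb F_P$, the *fingerprints*
$$w_{0,\theta}=0,\qquad w_{i,\theta}=w_{i-1,\theta}+I_i\,\theta^{i-1}\quad(1\le i\le n),$$
with range $\mathbb F_P$ and the convention $0^0=1$.
- For each $1\le i\le n$ and $1\le\sigma\le D$, the gates of a circuit computing $E_\sigma(\alpha_1,\dots,\alpha_i,0,\dots,0)$, followed by registers that concatenate its output bits one at a time. The last of these is the *probe* $z_{i,\sigma}$. It has range $\{0,1\}^\ell$ and level at most $i$.

There are $n^{O(g)}$ registers, and each range has at most $P=n^{O(g)}$ elements.

**The system.** A *labelling* of a set $U$ of registers assigns to each register in $U$ a value in its range. It is *legal* if it obeys every rule whose defined register and arguments all lie in $U$, and if it gives $o$ the value $1$ whenever $o\in U$. Restrictions of legal labellings are legal.

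Introduce a variable $x_{U,\lambda}$ for each set $U$ of at most four registers and each legal labelling $\lambda$ of $U$. The root $x_*$ is the variable of the empty labelling. For $|U|\le3$, $u\notin U$ and legal $\lambda$, impose
$$x_{U,\lambda}=\sum_{\substack{\lambda'\text{ legal on }U\cup\{u\}\\ \lambda'|_U=\lambda}}x_{U\cup\{u\},\lambda'}. \tag{1}$$
An empty sum is handled as in Definition 4. The ports are the variables $x_{U,\lambda}$ for which $U$ consists of a single probe.

Every variable with $U\neq\emptyset$ is a summand in an equation whose left side involves one register fewer, so the system is rooted. Its size and construction time are $n^{O(g)}$. It has at most $nDM\le n^{g+2\beta+3}$ ports. We fix $b$ large enough for these bounds.

For (i), take a satisfying assignment $\alpha$. Set $x_{U,\lambda}=1$ if $\lambda(u)=u(\alpha)$ for all $u\in U$, and set $x_{U,\lambda}=0$ otherwise.

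**Live labellings.** For (ii), fix a solution with $x_*>0$. Call a legal labelling *live* if its variable is positive. Equation (1) and nonnegativity give two facts, which we use throughout:

- every restriction of a live labelling is live;
- every live labelling of $U$ extends to a live labelling of any $U'\supseteq U$ with $|U'|\le4$.

The ports of any one probe sum to $x_*$. If some probe has at least $n^g$ live values, its smallest positive port is as required. We may therefore assume that

$$\text{every probe has fewer than } n^g \text{ live values}, \tag{2}$$

and it remains to show that $\Phi$ is satisfiable. Say that a labelling $\lambda$ *comes from* a string $\alpha$ if $\lambda(u)=u(\alpha)$ for every register $u$ that it labels.

**Claim.** *For each $i=0,\dots,n$ there is a set $X_i\subseteq\{0,1\}^i$ with $|X_i|<M^2$ and the following property. For every set $U$ of at most two registers of level at most $i$, the live labellings of $U$ are exactly those that come from strings in $X_i$.*

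*Proof of the Claim.* Let $X_0$ consist of the empty string. The only live value of a register of level $0$ is its true constant value. This follows by induction along the program: extend a live value to the arguments of the register and use legality. Every $U$ has a live labelling, since the empty labelling is live. This settles $i=0$.

Let $i\ge1$ and put $Y=X_{i-1}\times\{0,1\}$. There are fewer than $2M^4$ unordered pairs of distinct strings in $Y$. The two strings of a pair define distinct polynomials of degree less than $n$ over $\mathbb F_P$, and these agree at fewer than $n$ points. Since $P>2nM^4$, some $\theta$ makes $w=w_{i,\theta}$ injective on $Y$. Put $w'=w_{i-1,\theta}$. We first prove:

$$\text{if } u \text{ has level at most } i,\text{ every live labelling of }\{w,u\}\text{ comes from a string in } Y. \tag{3}$$

Suppose that $u=I_i$, or that $u$ has level at most $i-1$. Extend the given labelling to a live labelling $\lambda$ of $\{w,w',I_i,u\}$. The set $\{w',u\}\setminus\{I_i\}$ has at most two registers, all of level at most $i-1$. On this set $\lambda$ therefore comes from some $\alpha\in X_{i-1}$. Let $\eta=(\alpha,\lambda(I_i))\in Y$. Then $\lambda(u)=u(\eta)$, and legality gives $\lambda(w)=w(\eta)$.

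For the other registers of level $i$, use induction along the program. Let $u$ have arguments $u',u''$, possibly equal, and extend the given labelling to a live labelling $\lambda$ of $\{w,u,u',u''\}$. By induction its restrictions to $\{w,u'\}$ and $\{w,u''\}$ come from strings of $Y$. These strings have the same value of $w$, so they are one string $\eta$. Legality gives $\lambda(u)=u(\eta)$. This proves (3).

Now define
$$X_i=\{\eta\in Y:\ w(\eta)\text{ is a live value of }w\}.$$
Let $U$ consist of at most two registers of level at most $i$. By (3) and the injectivity of $w$, each live labelling of $U\cup\{w\}$ comes from a single string of $Y$, and that string lies in $X_i$. Conversely, for $\eta\in X_i$, the live value $w(\eta)$ extends to a live labelling of $U\cup\{w\}$, which must come from $\eta$. The live labellings of $U$ are exactly the restrictions of those of $U\cup\{w\}$. So they are as the Claim describes.

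It remains to bound $|X_i|$. Let $\widehat X_i\subseteq\{0,1\}^n$ be $X_i$ padded with zeros. By what we have just shown, the set of live values of $z_{i,\sigma}$ is $E_\sigma(\widehat X_i)$. By (2),
$$\Big|\bigcup_\sigma E_\sigma(\widehat X_i)\Big|<Dn^g\le n^{g+\beta}\le M/2 .$$
Lemma 2 gives $|X_i|<M^2$. This proves the Claim.

Apply the Claim with $i=n$ and $U=\{o\}$. The register $o$ has a live value, and legality forces that value to be $1$. Hence some $\alpha\in X_n$ has $o(\alpha)=1$, and $\Phi$ is satisfiable. □

### 4.3 Repeated Splitting

**Theorem 3.** *Given a circuit $\Phi$ of size at most $n$ and an integer $2\le r\le n$, one can construct in time $n^{O(r)}$ a rooted sum system $\Sigma_r$ of size $n^{r+O(\log r)}$ such that:*

*(i) if $\Phi$ is satisfiable, $\Sigma_r$ has a $\{0,1\}$-solution with $x_*=1$;*

*(ii) if $\Phi$ is unsatisfiable, every nonzero solution has $x_*\ge n^r$.*

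*Proof.* We define $\Sigma_r$ and prove (i) and (ii) for all $0\le r\le n$ by induction. The system $\Sigma_0$ has one variable and no equations, and both statements hold for it.

For $r\ge1$, put $g=\lceil r/b\rceil$, so that $1\le g\le r$. Take $G_g$, and for each port $y$ add a fresh copy of $\Sigma_{r-g}$ whose root is identified with $y$. The result is rooted at the root of $G_g$.

For (i), take the solution of $G_g$ from Lemma 3(i). Use the inductive solution in each copy whose port equals $1$, and the zero solution in all other copies.

For (ii), a nonzero solution has $x_*>0$ because the system is rooted. Lemma 3(ii) gives a port with $0<y\le x_*/n^g$. The copy attached to this port forces $y\ge n^{r-g}$. Hence $x_*\ge n^r$.

Let $S_r$ be the size of $\Sigma_r$, and put $T_r=S_r/n^r$. Since $bg\le r+b$,
$$S_r\le n^{r+b}+n^{g+b}S_{r-g},\qquad\text{so}\qquad T_r\le n^b(1+T_{r-g}),\quad T_0=1.$$
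Thus $T_r\le(2n^b)^J$, where $J$ is the depth of the recursion. Each step multiplies the index by at most $1-1/b$, so $J\le1+b\log r$. For $r\ge2$ this gives
$$S_r\le n^{\,r+(b+1)(1+b\log r)}=n^{r+O(\log r)}.$$
The time bound follows from this estimate and Lemma 3. □

### 4.4 The Reduction

*Proof of Theorem 2.* Apply Theorem 1 to $\Sigma_r$ with $h=\lceil r\log n\rceil\le n^2$. The network has $O(S_rh)\le n^{r+C\log r}$ arcs for a suitable constant $C$. Statement (i) follows from Theorems 3(i) and 1(i).

Suppose that $\Phi$ is unsatisfiable and that some nonzero equal-flow has congestion less than $n^r$. All its entries are less than $n^r\le2^h$. Theorem 1(ii) then gives a nonzero solution with $x_*<n^r$, contrary to Theorem 3(ii). □

**Corollary 1.** *Fix $0<\varepsilon<1$. The following hold even for elementary networks and $K=1$.*

*(a) GAP-EQ-FLOW$[m^{1-\varepsilon}]$ is NP-hard under deterministic polynomial-time many-one reductions. So is GAP-EQ-FLOW$[k^{1-\varepsilon}]$.*

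*(b) Let $\gamma(m)=m/2^{(\log\log m)^{2+\varepsilon}}$, read as $1$ for the finitely many $m$ where this is undefined or less than $1$. If GAP-EQ-FLOW$[\gamma]$ has a polynomial-time algorithm, then $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.*

*Proof.* (a) Choose a constant $r\ge2$ with $(1-\varepsilon)(r+C\log r)<r$, and take $n\ge r$. The reduction of Theorem 2 runs in polynomial time, and $k^{1-\varepsilon}\le m^{1-\varepsilon}<n^r$.

(b) Fix $0<\delta<1$ and put $r=\lceil n^\delta\rceil$. We check that $\gamma(m)<n^r$ for large $n$. This is clear if $m\le n^r$. Otherwise $\log\log m\ge\log r\ge\delta\log n$, and for large $n$,
$$2^{(\log\log m)^{2+\varepsilon}}\ge2^{(\delta\log n)^{2+\varepsilon}}>2^{C\log^2n}\ge n^{C\log r}\ge m/n^r .$$
The reduction followed by the algorithm therefore decides circuit satisfiability in time $2^{O(n^\delta\log n)}$. Since $\delta$ is arbitrary and the problem is NP-complete, the inclusion follows. □

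A polynomial-time algorithm that finds a nonzero equal-flow of congestion at most $\gamma$ whenever a feasible one exists would solve these gap problems, because its output can be checked. This gives items 1 and 2 of the Introduction.

## 5 Certifying GAP-EQ-FLOW at Near-Linear Congestion

We now show that the exponent in Corollary 1(a) is best possible unless NP = coNP. Networks in this section may have cycles, arbitrary degrees and arbitrary capacities. We assume $k\ge1$.

### 5.1 Lattice Formulation

Let $Z$ be the set of inner vertices from which $t$ cannot be reached. No arc leaves $Z$. Summing the conservation equations over $Z$ shows that an equal-flow is zero on every arc entering $Z$ from outside. Setting it to zero inside $Z$ preserves its value and does not increase its congestion.

We may therefore work in the subspace $W_0\subseteq\mathbb R^A$ defined by conservation and equal division at the inner vertices, together with $f(a)=0$ for every arc with head in $Z$. Every nonnegative integer vector in $W_0$ is an equal-flow.

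**Observation 1.** $\dim W_0\le k$.

*Proof.* Let $f\in W_0$ vanish on the source arcs. For an inner vertex $v$, let $\psi(v)$ be the absolute value of the flow on each outgoing arc, with $\psi=0$ on $Z$. Conservation gives
$$\operatorname{outdeg}(v)\,\psi(v)\le\sum_{(u,v)\in A,\ u\text{ inner}}\psi(u).$$
Sum this over all inner $v$. The right-hand total equals the left-hand total minus the contribution of the arcs from inner vertices to $t$. So all the inequalities are tight, and $\psi(u)=0$ whenever $u$ has an arc to $t$. By tightness, $\psi(v)=0$ forces $\psi(u)=0$ for each inner in-neighbour $u$ of $v$. Working backwards from $t$ gives $f=0$. □

The *lattice width* of a convex body $Q\subseteq\mathbb R^d$ is
$$\min_{y\in\mathbb Z^d\setminus\{0\}}\ \max_{\xi,\xi'\in Q}\,y\cdot(\xi-\xi').$$
Let $\operatorname{Flt}(d)$ be the supremum of the lattice widths of convex bodies with no integer point in their interior. Reis and Rothvoss [11] proved $\operatorname{Flt}(d)=O(d\log^3(2d))$. The preprint [15, Theorem 1.1] gives $\operatorname{Flt}(d)\le2d/(d+1)^{1/d}<2d$.

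### 5.2 Algorithm

**Theorem 4.** *Let $\varphi(k)>\operatorname{Flt}(d)$ for all $1\le d\le k$. Then GAP-EQ-FLOW$[\varphi(k)+1]$ is in coNP. That is, a nondeterministic polynomial-time algorithm accepts every No-instance and no Yes-instance.*

*Proof.* Put $\rho=\sum_ac(a)$, which bounds the Euclidean norm of every feasible flow. The algorithm maintains a rational subspace $W$, initially $W_0$, and repeats the following steps. It accepts if $W$ ever becomes $\{0\}$.

1. Compute an LLL-reduced basis $v_1,\dots,v_d$ of $W\cap\mathbb Z^A$ [8]. While the last Gram–Schmidt vector $v_d^*$ is longer than $\rho$, delete $v_d$ and replace $W$ by the span of the remaining vectors.
2. Let $B$ be the matrix with columns $v_1,\dots,v_d$, and put $Q=\{\xi\in\mathbb R^d:0\le B\xi\le c\}$. Maximize the value of $B\xi$ over $Q$ by linear programming. Accept if the maximum is less than $K$.
3. Guess a nonzero $y\in\mathbb Z^d$ of polynomial bit length. Check by linear programming that $|y\cdot\xi|<1$ on $Q$, and reject if this fails. Replace $W$ by $\{B\xi:y\cdot\xi=0\}$.

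**Running time.** Step 3 lowers the dimension, so there are at most $k$ rounds. A reduced basis stays reduced when its last vector is deleted, and it satisfies $\|v_j\|\le2^{(d-1)/2}\|v_d^*\|$ for all $j\le d$ [8]. After Step 1 the entries of $B$ are therefore at most $2^k\rho$ in absolute value, in every round. Thus bit lengths do not accumulate, and the algorithm runs in polynomial time.

**Yes-instances are never accepted.** We show that $W$ always contains every feasible equal-flow of $W_0$. In Step 1, a lattice vector with a nonzero coefficient of $v_d$ has norm at least $\|v_d^*\|>\rho$, so no feasible flow is lost. In Step 3, a feasible equal-flow in $W$ has the form $B\xi$ with $\xi\in Q\cap\mathbb Z^d$. Then $y\cdot\xi$ is an integer of absolute value less than $1$, and hence zero. So acceptance implies that no feasible equal-flow has value at least $K$.

**No-instances are accepted.** It suffices to show that a valid guess exists whenever Step 3 is reached on a No-instance.

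Suppose first that $Q$ has empty interior. Since $c>0$, the polytope $Q$ agrees near the origin with the cone $\{\xi:B\xi\ge0\}$. Some nonzero row of $B$ must vanish on this cone. Otherwise we could choose, for each nonzero row, a point of the cone at which it is positive, and the sum of these points would be an interior point. Such a row is a valid $y$.

Now let $Q$ have nonempty interior, and suppose that no nonzero integer $y$ satisfies $|y\cdot\xi|<1$ on $Q$. Since $0\in Q$, the lattice width of $Q$ is at least $1$. Let $\xi^*$ be an optimum from Step 2. The body $\xi^*+\varphi(k)Q$ has lattice width greater than $\operatorname{Flt}(d)$, so it contains an integer point $\xi=\xi^*+\varphi(k)\xi'$ with $\xi'\in Q$. Then $f=B\xi$ is an integer vector in $W_0$, and
$$0\le B\xi^*\le f\le(1+\varphi(k))\,c .$$
So $f$ is an equal-flow of value at least $K$ and congestion at most $\varphi(k)+1$. This is impossible in a No-instance, so a suitable $y$ exists.

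Finally, $Q$ has $d$ linearly independent vertices, each of polynomial bit length. The inner products of $y$ with these vertices lie in $(-1,1)$. Cramer's rule therefore bounds the bit length of $y$ by a fixed polynomial. □

**Corollary 2.** *For a suitable absolute constant $C'$, GAP-EQ-FLOW$[C'k\log^3(2k)]$ is in coNP. Given the bound of [15], so is GAP-EQ-FLOW$[2k+1]$. Unless NP = coNP, for no fixed $\varepsilon>0$ is GAP-EQ-FLOW$[k^{1+\varepsilon}]$ or GAP-EQ-FLOW$[m^{1+\varepsilon}]$ NP-hard under polynomial-time many-one reductions.*

*Proof.* The first two statements follow from Theorem 4 and the flatness bounds. For the last, $m^{1+\varepsilon}\ge k^{1+\varepsilon}\ge C'k\log^3(2k)$ once $k$ exceeds a constant, and a larger congestion factor only shrinks the set of No-instances. For bounded $k$, Observation 1 makes the problem an integer program of bounded dimension, which is solvable in polynomial time [9]. Both problems are therefore in coNP, and NP-hardness of either would give NP = coNP. □

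## 6 Conclusion

Extra capacity does not remove the NP-hardness of equal-flows until the congestion is almost linear. The threshold exponent is one, in terms of both the number of arcs and the degree of the source, unless NP = coNP. Two questions remain open. The first is whether the overhead $n^{O(\log r)}$ in Theorem 2 can be reduced to $n^{O(1)}$, which would raise the factor in Corollary 1(b) to $m/2^{(\log\log m)^{1+\varepsilon}}$. The second is how much congestion a polynomial-time algorithm needs, since Theorem 4 provides only certificates.
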